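# Drift-diffusion on metric graphs with midpoint sensors: NP-hardness of least-squares parameter identification

Claude

*Autonomous unpublished manuscript*

## Abstract

We prove worst-case complexity lower bounds for identifying the edge velocities of a nonlinear drift-diffusion equation on a metric graph. Blechschmidt et al. (2025) measure density and flux at the midpoint of every edge and report that identification costs about as much as simulation. We show that minimizing the least-squares loss within a factor 1.48 is NP-hard. This holds for every diffusion constant, every time horizon and every velocity range with $\nu_+>2\nu_->0$, on closed graphs of degree at most four and with arbitrarily small deterministic noise. A recently announced theorem on Min-UnCut raises the factor to every constant. Unless NP = RP, the velocities cannot be efficiently approximated to a fixed accuracy even when the data and a given noise bound determine them far more precisely. Both results cover the exact PDE constraint and the penalized loss with exact edge models from a compact family. The hard readings are constant in time. For constant readings with densities away from 0 and 1 and small noise, a second density sensor per edge allows recovery in linear time.

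## 1 Introduction

Transport in road, gas and filament networks is often modeled by differential equations on metric graphs, with coefficients that must be inferred from measurements. Blechschmidt et al. (2025) treat a nonlinear drift-diffusion equation by training DeepONet models on single edges and joining them through penalties at the vertices. To identify velocities and initial data, they add the misfit of one midpoint sensor per edge to these penalties. Each gradient step has linear cost in the number of edges, and they conclude that the inverse problem is hardly more expensive than the forward problem. Their estimate leaves the number of steps unbounded. We ask whether any method can be guaranteed to finish in polynomial time.

Inverse problems on metric graphs have been studied for uniqueness and stability (Baudouin & Yamamoto, 2014) and numerically (Mehandiratta & Ramchandra, 2026). Bandeira et al. (2022) prove lower bounds for local Markov chain methods in specially constructed nonlinear regression models. The closest results we know that apply to all algorithms concern other network models. Prasse & Van Mieghem (2018) reduce Max-Cut to the reconstruction of an epidemic network, and Bienstock & Verma (2019) prove NP-hardness of AC power flow feasibility. We know of no hardness result for the problem considered here, where the graph is known and every edge has one unknown coefficient and its own sensor.

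The obstruction comes from the position of the sensors. A steady state with density $1/2$ at the midpoint satisfies $\rho(1)=1-\rho(0)$, whatever the velocity. Such an edge transmits a negated value that its sensor cannot see. We use the nonlinearity to restrict this value to two possibilities, and then control all time-dependent competitors.

This leads to three results:

- Approximate minimization of the loss is at least as hard as minimizing the number of violated two-variable Boolean equations, with arbitrarily small loss in the factor (Theorem 3.1).
- Recovering the velocities remains hard when all parameters compatible with a given noise bound are close to each other (Theorem 3.2).
- For constant, nondegenerate readings and small noise, one more density sensor per edge removes the obstruction (Proposition 3.3).

Several tools are borrowed. These are the Cole–Hopf transform, De Giorgi's averaging argument for choosing cuts, and the degree reduction of Papadimitriou & Yannakakis (1991). Theorem 3.2 combines the PCP theorem with unique satisfiability, in the spirit of the lower bounds for stable instances of Friggstad et al. (2019).

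## 2 Drift-diffusion equations and sensor data

Fix $\varepsilon,T>0$ and $0<2\nu_-<\nu_+$. A *network* is a finite directed graph $(\mathcal V,\mathcal E)$ with edges of length one, no loops or multiple edges, and degrees at most four. It is closed: every vertex has an incoming and an outgoing edge. These restrictions only strengthen the lower bounds.

Each edge has a velocity $\nu_e\in[\nu_-,\nu_+]$, and on $Q=[0,T]\times[0,1]$ its density satisfies
$$
\partial_t\rho_e+\partial_xJ_e=0,\qquad J_e=-\varepsilon\,\partial_x\rho_e+\nu_ef(\rho_e),\qquad f(\rho)=\rho(1-\rho). \tag{1}
$$
Let $H^1(\Gamma)$ denote the edgewise $H^1$ functions that are continuous at the vertices. A *weak solution* is a function $\rho\in L^2(0,T;H^1(\Gamma))\cap H^1(0,T;H^1(\Gamma)^*)$ with $0\le\rho\le1$ and
$$
\langle\partial_t\rho,\varphi\rangle=\sum_e\int_0^1J_e\,\partial_x\varphi_e\,dx\qquad\text{for all }\varphi\in H^1(\Gamma). \tag{2}
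$$
This includes the Kirchhoff conditions. A weak solution exists for all velocities and all measurable initial data with values in $[0,1]$ (Blechschmidt et al., 2025, Section 2 and Appendix A). Inside the edges and for $t>0$ it is smooth, with local bounds independent of the solution (Ladyzhenskaya et al., 1968).

Each edge carries *readings* $(m_e,j_e)$, which we take to be constant in time. Its misfit is
$$
D_e=\int_0^T\big(\rho_e(t,\tfrac12)-m_e\big)^2+\big(J_e(t,\tfrac12)-j_e\big)^2\,dt .
$$

**Exact formulation.** A *configuration* is a velocity vector together with a weak solution, whose initial datum is arbitrary. Its loss is $\mathcal L=\sum_eD_e$.

**Surrogate formulation.** Fix $\lambda>0$ and a compact set $\mathcal M\subset[\nu_-,\nu_+]\times C^1(Q)$ of solutions of (1) with values in $[0,1]$, containing all the steady ones. For example, take all solutions whose first derivatives obey a fixed large Lipschitz bound. A *configuration* assigns an element of $\mathcal M$ to each edge, and
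$$
\mathcal L=\sum_eD_e+\lambda\sum_v\frac1{|\mathcal E_v|}\int_0^T\Big[\sum_{e,e'\in\mathcal E_v}\big(\rho_e(v)-\rho_{e'}(v)\big)^2+\Big(\sum_{e\in\mathcal E_v}J_e(v)n_e(v)\Big)^2\Big]dt. \tag{3}
$$
Here $\mathcal E_v$ is the set of edges at $v$, and $n_e$ is $-1$ at the tail and $1$ at the head. This is the loss of Blechschmidt et al. with error-free edge models, integrals in place of time samples, and a fixed relative weight.

In both cases $\mathcal L(\nu)$ is the infimum over configurations with velocities $\nu$, and $\mathcal L^*=\inf_\nu\mathcal L(\nu)$. We write $\|\nu\|^2=|\mathcal E|^{-1}\sum_e\nu_e^2$.

## 3 Inverse problems

The results of this section hold in both formulations and are proved in Appendix B. Algorithms need only return velocities, not the state.

In *Min-2Lin(2)-Deletion* one is given equations $\alpha_i\alpha_{i'}=b$, possibly repeated, with unknowns and right-hand sides in $\{\pm1\}$. The task is to minimize the number $U(\alpha)$ of violated equations.

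**Theorem 3.1.** *Let $\delta>0$ and $1\le K<K'$. Consider networks with rational readings such that $\mathcal L^*>0$ and some steady weak solution matches every reading within $\delta$. If a polynomial-time algorithm finds $\nu$ with $\mathcal L(\nu)\le K\mathcal L^*$ on all these inputs, then Min-2Lin(2)-Deletion has a polynomial-time $K'$-approximation.*

Approximating the latter problem within any factor below 1.489 is NP-hard (Martinsson, 2024). Hence **identification within a factor 1.48 of the optimal loss is NP-hard**. A recent preprint (OpenAI, 2026) states that Min-UnCut, the case where every $b=-1$, is NP-hard to approximate within every constant. Granting that result, Theorem 3.1 excludes every constant $K$ unless P = NP. Nothing else in this paper uses it.

A loss might be hard to minimize only because the data leave the parameters ambiguous. The next theorem rules out this explanation.

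**Theorem 3.2.** *There is $c_0>0$, depending only on $\varepsilon$ and $\nu_\pm$, such that the following holds for all $\eta,\delta>0$. Consider a network with rational readings and a rational noise bound $\Delta\le\delta^2|\mathcal E|$, under the promise that*
$$
\mathcal C=\{\nu:\mathcal L(\nu)\le\Delta\}
$$
*is nonempty and has diameter at most $\eta$ in $\|\cdot\|$. Unless NP = RP, no randomized polynomial-time algorithm finds, on every such input and with probability at least $2/3$, a vector within distance $c_0$ of $\mathcal C$.*

A small change in the measurements removes the difficulty.

**Proposition 3.3.** *Add a density sensor at $x=3/4$ on each edge, and include its squared error in $D_e$. For all $\kappa,\eta>0$ there are $\delta>0$ and a constant-time rule, computing $\hat\nu_e$ from the three readings of edge $e$, with the following property. If the readings are constant in time and $\kappa\le m_e\le1-\kappa$, then every configuration with $\mathcal L\le\delta^2|\mathcal E|$ satisfies $\|\hat\nu-\nu\|\le\eta$.*

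## 4 Encoding equations in networks

In the variables $z=2\rho-1$, $k=\nu/(2\varepsilon)$ and $q=2J/\varepsilon$, steady states solve
$$
z'=k(1-z^2)-q. \tag{4}
$$
Put $k_\pm=\nu_\pm/(2\varepsilon)$, and call $k\in[k_-,k_+]$ admissible. An edge has *type* $(\sigma,q)$ if its readings are $m=(1+\sigma)/2$ and $j=\varepsilon q/2$.

A *perfect state* of a set of edges consists of steady states with admissible $k$ and $|z|\le1$ that match the readings exactly and agree at shared vertices.

A *block* has vertices $v_0,\dots,v_3,p_1,p_2,p_3$ and the following nine edges. We call $v_1$ its *port*.

| Edges | Type |
|---|---|
| $v_0\to v_1,\ v_1\to v_2,\ v_2\to v_3$ | $(0,q)$ |
| $v_0\to p_1,\ v_2\to p_1$ | $(\sigma,q)$ |
| $p_1\to p_2$ | $(\theta\sigma,2q)$ |
| $p_2\to p_3$ | $(-\theta\sigma,2q)$ |
| $p_3\to v_0,\ p_3\to v_2$ | $(-\sigma,q)$ |

In any configuration, the *sign* of a block is $+1$ if $k>q$ on $v_0\to v_1$, and $-1$ otherwise.

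**Lemma 4.1.** *There are $q,\sigma,\theta$ giving rational readings, and $a\in(0,1)$, with the following properties.*

*(a) A block has exactly two perfect states, one of each sign $s$. They satisfy $z(v_1)=z(v_3)=sa$ and $z(v_0)=z(v_2)=-sa$, and $k\ne q$ on $v_0\to v_1$.*

*(b) Any $y,y'\in[-a,a]$ are the end values of a solution of (4) with admissible $k$, $|z|<1$ and $|z(\frac12)|\le C|y+y'|$. The constant solution $z\equiv a$ also has admissible $k$.*

Now take a system of equations $\alpha_i\alpha_{i'}=b$ with $i\neq i'$, in which each variable occurs at most $d$ times. Some variables may be *pinned*, meaning that assignments must give them the value $+1$. For an odd $L\ge3$ and an integer $r\ge1$, we build a network from three parts.

- **Rings.** Each variable gets a cyclic sequence of blocks numbered from 0, with $v_3$ of each block identified with $v_0$ of the next. Its length is any even number at least $N_0=(2d+1)(2r+4)$.
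- **Pins.** For a pinned variable, attach a directed triangle with edges of type $(a,q)$ at the port of block 0. It counts as part of the ring.
- **Links.** A link joins two ports by two directed paths of length $L$, one in each direction, with edges of type $(0,q)$. An equation $\alpha_i\alpha_{i'}=b$ gets two links. Each joins a block $n$ of ring $i$ to a block $n'$ of ring $i'$ with $(-1)^{n+n'}=-b$. One has $n$ even and the other has $n$ odd.

The *neighborhood* of a link consists of the link and the $2r+1$ blocks centered at each of its ends. We place the links so that their neighborhoods share no block and avoid block 0. The result is a network, and its flux readings balance at every vertex.

Suppose that block $n$ of ring $i$ has sign $(-1)^n\alpha_i$ for all $n$ and $i$. The links of a satisfied equation then join blocks of opposite signs. For a violated equation, one link joins two positive blocks and the other joins two negative blocks.

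Given velocities $\nu$, let $\alpha(\nu)_i$ be the sign of block 0 of ring $i$, or $+1$ if $i$ is pinned. In a configuration, call a ring *bad* if the loss terms involving only its edges sum to at least $\gamma$. The constant $\gamma>0$ is fixed in Appendix A.2 and is independent of $d,L,r$.

**Proposition 4.2.** *Given $d$ and $\eta,\delta>0$, there are $L,r$ and $c>0$ such that, for every system and all allowed ring lengths:*

*(i) every configuration with $N_{\rm bad}$ bad rings has $\mathcal L\ge c\,\big(U(\alpha(\nu))+N_{\rm bad}\big)$;*

*(ii) for every assignment $\alpha$, some configuration has $\mathcal L\le(1+\eta)\,c\,U(\alpha)$;*

*(iii) some steady weak solution matches every reading within $\delta$.*

The proofs are in Appendix A. We never compute $c$, since an optimal configuration may use its initial datum to absorb part of the misfit. It suffices that every violated equation has the same price, up to the factor $1+\eta$.

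## 5 Conclusion

With one midpoint sensor per edge, the linear cost of a gradient step cannot be upgraded to a polynomial-time guarantee of near-optimal identification on general graphs, unless P = NP. The lower bounds already assume exact edge models. For constant, nondegenerate readings, a second density sensor makes the problem local.

The theorems concern worst-case graphs and deterministic noise, so they do not contradict the experiments of Blechschmidt et al. with random data. The promise in Theorem 3.2 refers to the stated bound $\Delta$, not to large multiples of it. Several constants come from compactness and are not explicit. Whether hardness persists under independent Gaussian noise remains open.

## Software and Data

The proofs use no computations or data.

## Impact Statement

This work is theoretical. It may inform the placement of sensors in transport networks.

## Appendix A. Proof of Proposition 4.2

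We first classify perfect states, then show that configurations of small loss are close to them, and finally glue near-optimal configurations of single links. Constants $C$ may depend on the parameters fixed in Section 2, but not on the network.

### A.1 Steady states

**Lemma A.1.** *Let $z_1,z_2:[0,1]\to[-1,1]$ solve (4) with the same $q$, the same midpoint value in $(-1,1)$, and $k_1<k_2$. Then $z_2-z_1$ is negative for $x<1/2$ and positive for $x>1/2$.*

*Proof.* The difference $w=z_2-z_1$ vanishes at $1/2$ and solves
$$
w'+k_1(z_1+z_2)w=(k_2-k_1)(1-z_2^2).
$$
The right side is nonnegative, and positive near $1/2$. An integrating factor gives the claim. ∎

Thus the type of an edge and its tail value determine its perfect state, if there is one. Also, if $z$ solves (4), so does its *mirror image* $-z(1-x)$. By uniqueness for (4), perfect states of type $(0,q)$ satisfy $z(1)=-z(0)$.

*Proof of Lemma 4.1.* Parametrize solutions of (4) by $k$ and the midpoint value $\sigma$. At $(\sigma,k)=(0,q)$, the map $(\sigma,k)\mapsto(z(0),z(1))$ has Jacobian
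$$
\begin{pmatrix}1&-1/2\\1&1/2\end{pmatrix}. \tag{5}
$$
Near this point the head value is therefore a smooth function $P(y;\sigma,q)$ of the tail value $y$, invertible in $y$. The mirror symmetry gives
$$
P(y;0,q)=-y,\qquad P(y;-\sigma,q)=-P^{-1}(-y;\sigma,q). \tag{6}
$$

We expand $g_q(y)=\partial_\sigma P(y;0,q)$. At $\sigma=0$, the function $\xi=\partial_\sigma z$ is even about the midpoint and $\partial_kz$ is odd. Varying $k$ to keep the tail value fixed thus gives $g_q(y)=2\xi(1)$.

Put $A=k-q$, so that $z'=A-kz^2$. Both $\xi$ and $z'$ solve $w'=-2kzw$, and $\xi(\frac12)=1$. For $A\neq0$ it follows that
$$
\xi(1)=\frac{z'(1)}{z'(1/2)}=1-y^2-\frac{qy^2}{A}.
$$
Moreover $-y=z(1)=A/2-qA^2/24+O(A^3)$, so $1/A=-1/(2y)-q/12+O(y)$. Hence
$$
g_q(y)=2+qy+\Big(\frac{q^2}6-2\Big)y^2+O(y^3),
$$
$$
G_q(y):=g_q(y)+g_q(-y)=4+\Big(\frac{q^2}3-4\Big)y^2+O(y^4).
$$

Let $\Phi(y)=P\big(P(y;\sigma,q);\theta\sigma,2q\big)$, which is the identity when $\sigma=0$. The even function
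$$
H(y)=\frac{\Phi(y)+\Phi(-y)}\sigma
$$
extends smoothly to $\sigma=0$, where it equals $\theta G_{2q}-G_q$. For $(\sigma,\theta)=(0,1)$ this is $q^2y^2+O(y^4)$. So there is $y_0>0$ such that, for all $(\sigma,\theta,q)$ near $(0,1,k_-)$, the function $H$ is strictly convex on $[-y_0,y_0]$ and the compositions below are defined there.

Fix $q\in(k_-,k_+/2)$ in this neighborhood, with $\varepsilon q$ rational. Take it so close to $k_-$ that the solution with $k=k_-$ and midpoint value 0 satisfies $|z|\le y_0$.

In a perfect state of the block, the values at $v_0,v_1,v_2,v_3$ are $y,-y,y,-y$. Both $y$ and $-y$ are tail values of edges of type $(0,q)$ with $k\ge k_-$. Lemma A.1 therefore gives $|y|\le y_0$.

By the same lemma, the other edges act through the maps $P$. By (6), the route through $p_1,p_2,p_3$ returns the value $-\Phi^{-1}(-\Phi(y))$. This equals $y$ exactly when $H(y)=0$.

Take a small $a_0\in(0,y_0)$. At $(\sigma,\theta)=(0,1)$ we have $H(0)=0<H(a_0)$. At $\sigma=0$ we have $H(0)=4(\theta-1)$. Choose a rational $\theta<1$ near 1, and then a small rational $\sigma\ne0$, so that $H(0)<0<H(a_0)$. Then $H$ has exactly two zeros $\pm a$ in $[-y_0,y_0]$, with $0<a<a_0$.

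For small $a_0$ and $\sigma$, all the corresponding values of $k$ are near $q$ or $2q$, and so are admissible. Comparing the edge $v_0\to v_1$ with $z\equiv0$ in Lemma A.1 shows that $k-q$ has the sign of $z(v_1)$. This proves (a).

For (b), invert the map in (5). The midpoint value is a smooth function of $(y,y')$ that vanishes for $y'=-y$, and $k$ is near $q$. The constant solution has $k=q/(1-a^2)$, which is also near $q$. ∎

The only perfect state of a pin is $z\equiv a$. Indeed, by Lemma A.1 the values of $z-a$ at the ends of one of its edges either both vanish or have opposite signs, and signs cannot alternate around a triangle.

### A.2 Configurations of small loss

A *patch* is a set of edges of a network. A vertex is *full* if all its edges lie in the patch.

In the exact formulation, a configuration on a patch consists of admissible velocities and functions $\rho_e\in L^2(0,T;H^1(0,1))$ with values in $[0,1]$. They agree at shared vertices and satisfy (2) for test functions vanishing at the vertices that are not full. In the surrogate formulation, it is a choice of elements of $\mathcal M$.

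The loss of a patch retains the terms that involve only its edges. Configurations restrict to subpatches, and the losses of edge-disjoint subpatches sum to at most the total loss.

**Lemma A.2.** *If configurations on a fixed patch have losses tending to zero, then a subsequence converges to a perfect state. The velocities converge, and the densities converge in $L^2(Q)$ in the exact formulation and in $C^1(Q)$ in the surrogate formulation.*

*Proof.* In the surrogate formulation, use the compactness of $\mathcal M$. In the exact formulation, interior estimates give a subsequence converging smoothly on compact subsets of the interior of $Q$. It converges in $L^2(Q)$ by boundedness. On each edge the limit solves (1), with $\rho=m$ and $J=j$ on $x=1/2$.

To see that the limit is steady, set
$$
\phi=\exp\Big(\frac\nu\varepsilon\Big(\int_{1/2}^x\rho(t,x')\,dx'-jt\Big)\Big).
$$
Then $\phi_t+\nu\phi_x=\varepsilon\phi_{xx}$. The function
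$$
\psi=\phi_t+\frac{\nu j}\varepsilon\phi=\frac\nu\varepsilon(j-J)\phi
$$
solves the same linear equation. On $x=1/2$ we have $\psi=\psi_x=0$, because $J=j$ and $J_x=-\rho_t=0$ there. By the equation, all $x$-derivatives of $\psi$ vanish on that line. Solutions of this equation are analytic in $x$, so $\psi=0$. Thus $J\equiv j$ and $\rho_t=0$. By (4), the limit extends smoothly to the closed edge.

It remains to check continuity at the vertices. In the surrogate formulation this follows from (3). In the exact formulation, take $h\in C_c^\infty(0,T)$ and a smooth $\zeta$ with $\zeta(0)=0$, $\zeta'(0)=1$ and $\zeta=0$ near 1. Testing with $h\zeta$ gives
$$
\varepsilon\int_0^T\rho(t,0)h\,dt=-\iint_Q\big(\rho h'\zeta+\varepsilon\rho h\zeta''+\nu f(\rho)h\zeta'\big)\,dx\,dt .
$$
The limit satisfies the same identity, so the traces at $x=0$ converge weakly to its trace. The same holds at $x=1$. Equality of traces therefore passes to the limit. ∎

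Since $k\ne q$ in Lemma 4.1(a), the sign of a block is locally constant near a perfect state. Lemma A.2 thus lets us fix $\gamma>0$ with two properties:

- Two consecutive blocks with joint loss below $\gamma$ have opposite signs.
- A block and its pin with joint loss below $\gamma$ have sign $+1$.

Consequently,
$$
\text{if ring } i\text{ is not bad, its block } n\text{ has sign }(-1)^n\alpha(\nu)_i. \tag{7}
$$

### A.3 The price of a violated equation

All link neighborhoods are copies of one patch. For $s=\pm1$, let $c^s$ be the infimum of its loss over configurations in which both central blocks have sign $s$ and the signs alternate along both ring segments. Put $c=c^++c^-$.

**Lemma A.3.** *We have $c_L\le c^s\le C_1/L$, where $c_L>0$ is independent of $r$, and $C_1$ is independent of $L$ and $r$.*

*Proof.* In a perfect state, a path of odd length and type $(0,q)$ reverses the sign of $z$. So the link and its two central blocks have no perfect state with equal signs. Lemma A.2, applied to this smaller patch, gives $c_L$.

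For the upper bound, put all blocks in their perfect states. At the successive vertices of each path of the link, prescribe
$$
z_n=(-1)^n(1-2n/L)\,sa,\qquad n=0,\dots,L. \tag{8}
$$
Then $z_0=z_L=sa$ and $|z_n+z_{n+1}|=2a/L$. Lemma 4.1(b) fills in the edges with the exact flux and with midpoint errors at most $C/L$. The vertex conditions hold exactly, and the loss is at most $2LT(C/L)^2$. ∎

**Lemma A.4.** *Fix $L$. There are numbers $\omega_r\to0$ such that, for large $r$, every assignment with $U(\alpha)=u$ yields a configuration with*
$$
\sqrt{\mathcal L}\le\sqrt{(c+2/r)\,u}+C\omega_r\sqrt u. \tag{9}
$$

*Proof.* Put block $n$ of ring $i$ in the perfect state of sign $(-1)^n\alpha_i$. By Lemma 4.1(b), this extends to a perfect state $(\bar\nu,\bar\rho)$ on the pins and on the links of satisfied equations. It is a steady weak solution on this subnetwork.

*Choice of cuts.* On the neighborhood of each of the other $2u$ links, choose a configuration $(\nu^{\rm loc},\rho^{\rm loc})$ with the same block signs and loss at most $c^s+1/r$. These losses sum to at most $(c+2/r)u$.

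Each neighborhood has four arms of $r$ blocks. Each arm contains a block of loss at most $(C_1+1)/r$. By Lemma A.2, that block is within some $\omega_r\to0$ of $(\bar\nu,\bar\rho)$, in the norms of that lemma. Call its edge $v_2\to v_3$ a *cut edge*.

The four cut edges separate an *inner region*, containing the link, from the rest of the network. All vertices of the inner region are full in the neighborhood. Define $\nu$ to be $\nu^{\rm loc}$ in the inner regions and $\bar\nu$ elsewhere, including on the cut edges.

*Surrogate formulation.* Choose the densities in the same way. Before squaring, the terms at the inner endpoints of the $8u$ cut edges differ by $O(\omega_r)$ from terms of the local losses. Every other term vanishes or occurs in a local loss. The triangle inequality gives (9).

*Exact formulation.* Let $\chi$ equal 1 on the inner regions and 0 on the other uncut edges. On a cut edge let it be smooth with values in $[0,1]$, equal to 1 near the inner endpoint and to 0 at distance at least $1/4$ from it. Set
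$$
\tilde\rho=\chi\rho^{\rm loc}+(1-\chi)\bar\rho,\qquad \tilde J=-\varepsilon\tilde\rho_x+\nu f(\tilde\rho).
$$
Test the equations for $\rho^{\rm loc}$ and $\bar\rho$ with $\chi\varphi$ and $(1-\chi)\varphi$. This shows that $\tilde\rho$ satisfies (2) up to the residual
$$
\langle R,\varphi\rangle=\sum_{\text{cut edges}}\int_0^1\big(\chi J^{\rm loc}+(1-\chi)\bar J-\tilde J\big)\varphi_x+\chi'(J^{\rm loc}-\bar J)\varphi\,dx .
$$

Write $Z=\rho^{\rm loc}-\bar\rho$. In the first bracket the density derivatives cancel, leaving $O(|Z|+|\nu^{\rm loc}-\bar\nu|)$. In the second, $J^{\rm loc}-\bar J$ equals $-\varepsilon Z_x$ plus a term of that size. We integrate $Z_x$ by parts, using that $\chi'$ has compact support in the edge. Hence
$$
\|R\|^2_{L^2(0,T;H^1(\Gamma)^*)}\le C\omega_r^2u.
$$

Let $\rho$ be a weak solution with velocities $\nu$ and initial datum $\tilde\rho(0)$. Put $w=\rho-\tilde\rho$ and $\mu=\nu(1-\rho-\tilde\rho)$. Then $|\mu|\le\nu_+$ and $J-\tilde J=-\varepsilon w_x+\mu w$. Testing the equation for $w$ with $w$ and applying Gronwall's lemma gives
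$$
\|w\|^2_{L^2(0,T;H^1(\Gamma))}\le C\omega_r^2u. \tag{10}
$$

We still need the sensor values of $w$. On $I=(1/4,3/4)$ in any edge, both $\rho$ and $\tilde\rho$ solve (1) with velocity $\nu_e$. Let $I'=[1/3,2/3]$. Test each equation with its solution times the square of a cutoff. Since the solutions are bounded, this gives
$$
\int_0^T\|\mu_x\|^2_{L^2(I')}\,dt\le C. \tag{11}
$$

Let $W=\zeta w$, where $\zeta$ is smooth, supported in $I'$ and equal to 1 near $1/2$. Then $W(0)=0$ and
$$
W_t-\varepsilon W_{xx}=-\mu W_x-\mu_xW+\mu\zeta'w-2\varepsilon\zeta'w_x-\varepsilon\zeta''w.
$$
The right side is square integrable because $|w|\le1$. Thus $W\in L^2(0,T;H^2(I))\cap H^1(0,T;L^2(I))$. Testing with $-W_{xx}$ and using $\|W\|_\infty\le\|W_x\|_2$ yields
$$
\frac d{dt}\|W_x\|_2^2+\varepsilon\|W_{xx}\|_2^2\le C\big(1+\|\mu_x\|^2_{L^2(I')}\big)\|W_x\|_2^2+C\|w\|^2_{H^1(I)}.
$$
By (11), Gronwall's lemma and the embedding $H^2(I)\subset C^1(\bar I)$,
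$$
\int_0^T|w(t,\tfrac12)|^2+|(J-\tilde J)(t,\tfrac12)|^2\,dt\le C\|w\|^2_{L^2(0,T;H^1(I))}.
$$
Sum over the edges and use (10). The total misfit of $\tilde\rho$ is at most $(c+2/r)u$, so (9) follows. ∎

*Proof of Proposition 4.2.* Choose $L$ so large that $2(d+1)C_1/L\le\gamma$ and the midpoint errors from (8) are at most $\delta$. Then $(d+1)c\le\gamma$ for every $r$.

For (iii), take any assignment, use $(\bar\nu,\bar\rho)$, and fill in the remaining links by (8).

For (ii), use Lemma A.4 with $r$ large. This suffices because $c\ge2c_L$ independently of $r$.

For (i), at least $U(\alpha(\nu))-dN_{\rm bad}$ violated equations involve no bad ring. By (7), the two link neighborhoods of each such equation have total loss at least $c^++c^-=c$. These neighborhoods and the bad rings are pairwise edge-disjoint. Therefore
$$
\mathcal L\ge c\big(U(\alpha(\nu))-dN_{\rm bad}\big)+\gamma N_{\rm bad}\ge c\big(U(\alpha(\nu))+N_{\rm bad}\big).\qquad ∎
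$$

## Appendix B. Proofs for Section 3

### B.1 Degree reduction

We recall the construction of Papadimitriou & Yannakakis (1991). On any number of vertices one can build, in polynomial time, a multigraph of bounded degree in which every set $S$ of at most half the vertices has at least $2|S|$ boundary edges.

Replace each variable by one copy per occurrence, and impose equality of its copies along such a multigraph. Copies of pinned variables are pinned. The new system has linear size and at most $d$ occurrences per variable, for an absolute constant $d$.

Let $\alpha'$ be an assignment of the new system and $\alpha$ its majority assignment. Suppose $n_{\min}$ copies disagree with their majority. They violate at least $2n_{\min}$ equalities and affect at most $n_{\min}$ original equations. Hence
$$
U(\alpha')\ge U(\alpha)+n_{\min}. \tag{12}
$$
In particular, the two systems have the same minimum.

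### B.2 Proof of Theorem 3.1

Satisfiable systems are solved by Gaussian elimination. For any other system, reduce the degree and apply Proposition 4.2 with $K(1+\eta)\le K'$, no pins, and rings of length $N_0$. The constants $L$ and $r$ do not depend on the input. So the network has linear size, and its readings come from a fixed finite set of rationals.

By (i) and (iii), it is a valid input. By (i) and (ii), the returned velocities satisfy
$$
c\,U(\alpha(\nu))\le\mathcal L(\nu)\le K\mathcal L^*\le K(1+\eta)\,c\min U .
$$
The assignment $\alpha(\nu)$ is found by comparing velocities with the rational number $2\varepsilon q$. By (12), its majority assignment is a $K'$-approximation. ∎

*Remark.* Averaging the vertex and sensor terms separately corresponds to the weight $\lambda=|\mathcal E|/|\mathcal V|\in[1,2]$. Theorem 3.1 also holds for this weight. The choices of $\gamma,L,r$ are uniform for $\lambda\in[1,2]$, and the reduction does not use the value of $c$.

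### B.3 Proof of Theorem 3.2

We use two standard results.

- By the PCP theorem (Arora et al., 1998), there are $\kappa\in(0,1)$ and a polynomial-time map from formulas to 3-CNF formulas with the following property. Satisfiable formulas have satisfiable images. For an unsatisfiable formula, every assignment violates at least a fraction $\kappa$ of the clauses of its image.
- If a randomized polynomial-time algorithm finds the solution of every formula that has exactly one solution, then NP = RP (Valiant & Vazirani, 1986).

Let $8c_0$ be the root-mean-square distance between the velocities of the two perfect states of a block. We may assume $\eta\le c_0$. Take a formula with exactly one solution, and let $\beta\in\{\pm1\}$ be the value of a chosen variable in it. It suffices to compute $\beta$ with the algorithm that the theorem excludes.

*The equations.* Fix the chosen variable to $s=\pm1$ and apply the PCP map. This gives formulas $\Psi_s$ on disjoint variables, with $n$ clauses each after repeating clauses. Introduce a variable $y$ and add the literal "$y\ne s$" to every clause of $\Psi_s$. The resulting $2n$ clauses are satisfiable, and every assignment with $y\ne\beta$ violates at least $\kappa n$ of them.

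A clause $\ell_1\vee\dots\vee\ell_4$ holds exactly when two new variables $w,w'$ can be chosen so that none of the triples
$$
(\ell_1,\ell_2,w),\qquad(\neg w,\ell_3,w'),\qquad(\neg w',\ell_4,\text{false})
$$
is constant. For each triple, impose the three equations saying that its entries differ pairwise. A pinned variable supplies the constant "false". A nonconstant triple violates one equation and a constant triple violates three. So $\min U=6n$, and $y\ne\beta$ forces $U\ge6n+2\kappa n$.

After degree reduction, $y$ has $4n$ copies. By (12), every assignment satisfies
$$
\#\{\text{copies of }y\text{ different from }\beta\}\le\frac2\kappa\,(U-6n). \tag{13}
$$

*The network.* Apply Proposition 4.2 with a small accuracy $\eta_1$. Give the copies of $y$ *long* rings of $M$ blocks, and all other variables rings of $N_0$ blocks. The long rings have $36nM$ edges. The rest of the network has $O(n)$ edges, independently of $M$.

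Fix a rational $c'\in[(1+2\eta_1)c,(1+3\eta_1)c]$ and put $\Delta=6nc'$. Only the density reading of the pins may be irrational. Rounding it by $\tau$ changes $\sqrt{\mathcal L}$ by at most $C\tau\sqrt n$. For a fixed, sufficiently fine rounding, $\mathcal C$ is nonempty by (ii). Moreover, every $\nu\in\mathcal C$ has a configuration with unrounded loss at most $6n(1+4\eta_1)c$.

*The promise.* For such a configuration, (i) gives
$$
U(\alpha(\nu))-6n+N_{\rm bad}\le24\eta_1n.
$$
By (13), at most a fraction $12\eta_1/\kappa$ of the long rings are bad or encode $-\beta$.

In each remaining long ring, block $i$ has sign $(-1)^i\beta$ by (7), and the total loss is below $\gamma$. By Lemma A.2, all but a bounded number of its blocks have velocities within $\eta_1$ of the corresponding perfect state. This bound depends on $\eta_1$ but not on $M$.

Let $\nu^s$ consist of the perfect velocities of sign $(-1)^is$ on block $i$ of each long ring, and of $\nu_-$ elsewhere. We have shown that every $\nu\in\mathcal C$ satisfies
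$$
\|\nu-\nu^\beta\|^2\le\eta_1^2+\nu_+^2\Big(\frac{12\eta_1}\kappa+\frac{C'}M\Big),
$$
with $C'$ independent of $M$ and $n$. Choose $\eta_1$ small and then $M$ large. We can arrange that the right side is at most $\eta^2/4$, that $\Delta\le\delta^2|\mathcal E|$, and that the long rings contain at least a quarter of the edges. The promise then holds, and $\|\nu^+-\nu^-\|\ge4c_0$.

*Decoding.* A vector within $c_0$ of $\mathcal C$ is within $3c_0/2$ of $\nu^\beta$ and at least $5c_0/2$ from $\nu^{-\beta}$. Fixed rational approximations of the perfect velocities therefore suffice to read off $\beta$. All constants are independent of the formula, so the construction takes polynomial time. Amplifying the success probability and repeating for every variable finds the solution. Hence NP = RP. ∎

### B.4 Proof of Proposition 3.3

Readings for which a misfit of at most 1 is attainable form a bounded set, by the interior estimates. We claim that there is $\tau\in(0,1)$ such that any two edge solutions with misfit at most $\tau$, for the same readings with $m\in[\kappa,1-\kappa]$, have velocities within $\eta/3$.

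Otherwise, take counterexamples with $\tau\to0$ and pass to convergent readings. The proof of Lemma A.2 gives two steady states with different velocities, the same flux, and the same densities at $1/2$ and $3/4$. This contradicts Lemma A.1.

Choose a finite grid of readings with $m\in[\kappa,1-\kappa]$, so fine that rounding within the bounded set changes $\sqrt{D_e}$ by at most $\sqrt\tau/2$. For each grid point that admits a solution of misfit at most $\tau$, store its velocity to accuracy $\eta/6$. The rule returns the stored value, or a fixed admissible velocity if there is none.

Every edge with $D_e\le\tau/4$ then has error at most $\eta/2$. The other edges form a fraction at most $4\delta^2/\tau$. Thus
$$
\|\hat\nu-\nu\|^2\le\frac{\eta^2}4+\frac{4\nu_+^2\delta^2}\tau,
$$
which is at most $\eta^2$ for small $\delta$. ∎
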